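# On the Minimax Regret of Linear Bandits with a Diverse Optimal Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic linear bandits in which $T$ decisions are made from changing, possibly infinite, subsets of $\mathbb R^d$. Hamidi and Bayati (2020) introduced two diversity assumptions on the optimal action, with parameters $\nu,\omega,\Psi$. Under them, Thompson sampling with adaptive inflation (TS-AI) can reach the general minimax rate $\widetilde O(d\sqrt T)$. We determine how far this guarantee can be improved. Over a wide range of parameters, the minimax regret under their assumptions is $\min\{d,\ d/\Psi^2+\sqrt d\,\nu/\omega\}\sqrt T$, up to one logarithmic factor. This can be as small as $\widetilde O(\sqrt{dT})$, even on instances where TS-AI incurs $\Omega(d^{3/2}\sqrt T)$. We also obtain matching bounds in terms of the spectrum of the optimal action's second moment alone. Finally, every policy with regret $O(\sqrt{dT})$ for isotropic optimal actions has worst-case regret $\Omega(d^{3/2}\sqrt T)$. One new algorithm attains these minimax rates and this trade-off, up to logarithms.

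## 1. Introduction

Platforms that personalize their decisions learn by experimenting, and each experiment risks showing a customer an inferior option. The stochastic linear bandit is the standard model of this cost. In every round the decision-maker picks a vector from an action set and earns a noisy linear reward. The cumulative shortfall relative to the best available actions is the *regret*.

With $d$ features and $T$ rounds, optimistic algorithms have regret $\widetilde O(d\sqrt T)$, which is unimprovable in general (Dani et al. 2008, Abbasi-Yadkori et al. 2011). The frequentist guarantee for linear Thompson sampling (LinTS) is $\widetilde O(d^{3/2}\sqrt T)$, and it uses an inflated posterior (Agrawal and Goyal 2013, Abeille and Lazaric 2017).

Hamidi and Bayati (2020) showed that LinTS can fail without inflation, and they proposed a remedy. Suppose that the *optimal* action points in a sufficiently random direction. Then a small inflation $\iota$ suffices whenever the posterior covariance $\Sigma_t$ has small *thinness* $\psi(\Sigma_t)$. Their regret bound is
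$$
\widetilde O(\iota d\sqrt T)+2\sum_{t=1}^T\mathbb I\{\psi(\Sigma_t)>\Psi\}, \tag{1}
$$
and their algorithm TS-AI returns to full inflation in the thin rounds.

The benchmark $d\sqrt T$, however, comes from problems with no diversity. It leaves open what is achievable under the assumptions themselves. These assumptions restrict only the optimal action, so a competitor who knows the reward function may add any number of inferior options, chosen after seeing the history.

Our *main contribution* is to find the best achievable regret in this model. We give three families of examples.

1. Every policy incurs regret of order $\min\{d,\ d/\Psi^2+\sqrt d\,\nu/\omega\}\sqrt T$ under the assumptions of Hamidi and Bayati. There is also a lower bound of order $D\sqrt T$, where $D$ is an explicit function of the spectrum of the optimal action's second moment.
2. Neither the factor $\iota d$ nor the cost of thin rounds is an artifact of the analysis behind (1). TS-AI can incur regret $\Omega(d^{3/2}\sqrt T)$ where $\widetilde O(\sqrt{dT})$ is achievable.
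3. Adapting to unknown diversity has a price. Regret $R\sqrt T$ for isotropic optimal actions forces regret of order $(D^2/R)\sqrt T$ at level $D$.

We then match the first and third bounds, up to logarithms, with an algorithm that needs no condition on the thinness of its own design. It rests on a new recursive estimator. For any $k\in[1,d]$, its expected squared confidence radius and its elliptical potential are both $O(k\log T)$. Ridge regression has $d\log T$ for both.

### 1.1. Other related literature

When the optimal actions span $\mathbb R^d$, regret can be bounded in terms of a reward gap (Hao et al. 2020, Wu et al. 2020, Papini et al. 2021). Our bounds are gap-free and identify the dependence on the dimension. Greedy policies succeed when the contexts as a whole are diverse (Kannan et al. 2018, Bastani et al. 2021), which excludes adversarial inferior actions.

Luo and Bayati (2023) refine the thinness test and obtain $\widetilde O(d\sqrt T)$. Abeille et al. (2025) and Ben Yahmed et al. (2026) obtain that rate from curvature. The latter use a capped spectral potential for the ordinary design matrix. Jin (2026) determines the minimax regret for finite adaptive menus without diversity. To our knowledge, $\widetilde O(d\sqrt T)$ was the best known bound under the assumptions studied here.

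We borrow several ideas:

- Summing prediction errors through online regression follows Foster and Rakhlin (2020).
- A bonus proportional to a variance is known as quasi-optimism (Lee and Oh 2025; see also arXiv:2612.09742).
- Our recursion is related in spirit to the moving barriers of Batson et al. (2012) and the decorrelating weights of Deshpande et al. (2018).
- Example 1 uses Assouad's method.
- Example 3 gives a Pareto frontier in the sense of Lattimore (2015). It hides a signal by using the current estimate. Related devices appear in Lattimore (2023) and arXiv:2612.50364, and Jin (2026) uses a similar budget for the posterior precision.

### 1.2. Organization

Section 2 sets up the model. Section 3 presents the examples, Section 4 gives the algorithm, and Section 5 concludes. Proofs are in the appendices.

## 2. Setting and Notation

Let $d\ge2$ and $L:=1+\log(1+T/d)$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|A\|_\Sigma:=\sqrt{A^\top\Sigma A}$. The letters $c,c_0$ denote positive absolute constants.

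An *environment* has a fixed parameter $\Theta^\star$ with $\|\Theta^\star\|\le1$. In round $t$ it draws a compact subset $\mathcal A_t$ of the unit ball. The law of $\mathcal A_t$ may depend on $\Theta^\star$ and on the history $\mathcal G_t$ of rounds $1,\dots,t-1$. The policy picks $A_t\in\mathcal A_t$ and observes $Y_t=\langle A_t,\Theta^\star\rangle+\varepsilon_t$.

Given everything that precedes it, $\varepsilon_t$ has mean zero and variance at most one. In all our examples it is standard normal. Let $A_t^\star$ be an optimal action, with ties broken by the environment, and define
$$
\operatorname{Regret}(T):=\mathbb E\sum_{t=1}^T\langle A_t^\star-A_t,\Theta^\star\rangle .
$$

The thinness of a nonzero $\Sigma\succeq0$ is $\psi(\Sigma):=\sqrt{d\|\Sigma\|/\operatorname{tr}\Sigma}$. The next two assumptions are those of Hamidi and Bayati (2020, §4), with $\nu,\omega>0$ and $\Psi\ge1$. Their analysis applies them to history-dependent vectors and matrices, so we state them for the conditional law of $A_t^\star$ given $\mathcal G_t$.

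**Assumption 1.** For each unit vector $v$, with probability at least $1-T^{-2}$, we have $\langle A_t^\star,v\rangle\le\nu\|A_t^\star\|/\sqrt d$.

**Assumption 2.** For each $\Sigma$ with $\psi(\Sigma)\le\Psi$, with probability at least $1-T^{-2}$, we have $\|A_t^\star\|_\Sigma\ge\omega\sqrt{\operatorname{tr}\Sigma/d}\,\|A_t^\star\|$.

The rate associated with these assumptions is
$$
D_\star:=\min\Big\{d,\ \frac d{\Psi^2}+\frac{\nu}{\omega}\sqrt d\Big\}.
$$

We also measure diversity using only the second moment $S_t:=\mathbb E[A_t^\star A_t^{\star\top}\mid\mathcal G_t]$. The *diversity index* $D(S)$ of a nonzero $S\succeq0$ is the unique positive solution of
$$
D=\operatorname{tr}\Big(I+\frac{D}{\|S\|}S\Big)^{-1}. \tag{2}
$$
We set $D(0):=D(I)$. Smaller values mean more diversity. The index always lies in $[\sqrt d-\frac12,d]$. It is below $\sqrt d$ for $S=I$ and above $d-1$ when $S$ has rank one.

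If all but $r$ eigenvalues of $S$ are at least $\|S\|/\kappa$, then (2) gives $D\le r+\kappa d/D$. Hence
$$
D(S)\le r+\sqrt{\kappa d}. \tag{3}
$$
Let $\mathcal E(D)$ be the class of environments with $D(S_t)\le D$ almost surely for all $t$. The matrices $S_t$ are unknown, and they may rotate and change scale in every round. The class $\mathcal E(d)$ contains all environments.

## 3. Diversity has limits

Throughout this section, $T\ge d^4$.

### 3.1. Intuition

Suppose that all actions in a round share a random component with covariance $S=\operatorname{diag}(s_i)$. Every policy then learns $\Theta_i^\star$ to accuracy $1/\sqrt{Ts_i}$ at no cost.

The environment can still place a fixed vector $u$ inside the optimal action. If $\|u\|^2\le\|S\|$, the largest eigenvalue at most doubles, so the optimal action remains diverse. The policy has to identify $u$, and this is hardest when $u$ is spread over the coordinates with the least free information. The summands of (2) describe how to spread it.

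### 3.2. Example 1: A hidden box and a random shift

Fix $s_i,b_i\ge0$ with $\sum_is_i\le\frac14$ and $\sum_ib_i^2\le\frac14$. Let $H:=\{i:b_i>0\}$. Let $X_1,X_2,\dots$ be i.i.d. vectors with independent coordinates, uniform on $\{\pm\sqrt{s_i}\}$. For $\zeta\in\{\pm1\}^H$, define
$$
\mathcal A_t:=X_t+\prod_{i=1}^d\{-b_i,b_i\},\qquad
\Theta_i^\star:=\frac{\zeta_i}{2\sqrt T(\sqrt{s_i}+b_i)}\quad(i\in H),
$$
with $\Theta_i^\star:=0$ outside $H$. The optimal action is $X_t+u$, where $u_i=\zeta_ib_i$ on $H$ and $u_i=0$ elsewhere.

**Lemma 1.** *For every policy there is a $\zeta$ such that*
$$
\operatorname{Regret}(T)\ge\frac{\sqrt T}4\sum_{i\in H}\frac{b_i}{\sqrt{s_i}+b_i}.
$$

Tuning the box gives a hard instance near every prescribed second moment.

**Theorem 1.** *Let $S\succeq0$ have trace $\frac14$. For every policy there is an environment with i.i.d. action sets such that*
$$
S_t=S+uu^\top,\qquad\|u\|^2=\|S\|,\qquad D(S_t)\le\sqrt2\,D(S),\qquad
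\operatorname{Regret}(T)\ge\tfrac18D(S)\sqrt T .
$$
*In particular, for $2\sqrt d\le D\le d$, the minimax regret over $\mathcal E(D)$ is at least $D\sqrt T/12$.*

The construction can also be made to satisfy the high-probability assumptions.

**Theorem 2.** *Let $\nu\ge8\sqrt{\log T}$, $\omega\le\frac16$ and $1\le\Psi\le c_0\sqrt{d/\log T}$. For every policy there is an environment with i.i.d. action sets that satisfies Assumptions 1 and 2 and has $\operatorname{Regret}(T)\ge cD_\star\sqrt T$.*

The restrictions on $\nu,\omega,\Psi$ ensure that a random sign vector satisfies the assumptions.

### 3.3. Example 2: Inferior actions and over-exploration

Let $d\ge200$, $q\in\{0,1\}$, $0<\iota_0\le d$ and $\Delta:=\iota_0d/(40\sqrt T)$. The first $d-q$ coordinates of $X_t$ are independent and uniform on $\{\pm1/(2\sqrt d)\}$. If $q=1$, the last coordinate is zero. Set $\Theta^\star:=e_1/2$ and
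$$
\mathcal A_t:=X_t+\Big(\{0\}\cup\big\{u-2\Delta e_1:\ u\in\operatorname{span}(e_2,\dots,e_{d-q}),\ \|u\|\le\tfrac14\big\}\Big).
$$
The optimal action is $X_t$, and every other action costs $\Delta$. By (3), the environment lies in $\mathcal E(1+\sqrt d)$. It also satisfies Assumptions 1 and 2 for all parameters allowed in Theorem 2.

LinTS with inflation $\iota$ acts greedily on a sample from $\mathcal N(\widehat\Theta_t,\iota^2\Sigma_t)$. Here $\Sigma_t^{-1}=I+\sum_{s<t}A_sA_s^\top$, and $\widehat\Theta_t$ is the ridge estimator. When $\psi(\Sigma_t)$ exceeds its threshold, TS-AI replaces $\iota$ by a radius $\rho_t\ge\sqrt d$.

**Proposition 1.**

*(a) If $q=0$, LinTS with inflation $\iota_0$ incurs expected regret at least $\iota_0d\sqrt T/250$ in rounds with $\psi(\Sigma_t)\le6$.*

*(b) If $q=1$ and $\iota_0=\sqrt d$, TS-AI with any $\iota>0$ and any threshold below $\sqrt{d/2}$ has regret at least $d^{3/2}\sqrt T/250$.*

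The algorithm of Section 4 has regret $O(L\sqrt{dT})$ in both cases.

### 3.4. Example 3: Actions that cannot be tested

TS-AI uses the data to decide how much to explore. Could some other data-driven rule achieve $\sqrt{dT}$ under diversity and $d\sqrt T$ otherwise? The next theorem rules this out.

**Theorem 3.** *Let $6\sqrt d\le D\le d$ and $R\ge\sqrt d$. Suppose that a policy has regret at most $R\sqrt T$ whenever the optimal actions are i.i.d. and uniform on the vertices of a cube centered at the origin. Then its regret is at least $c(D^2/R)\sqrt T$ in some environment of $\mathcal E(D)$.*

Taking $R$ of order $\sqrt d$ and $D=d$ gives $\Omega(d^{3/2}\sqrt T)$, for every policy.

In the construction, an isotropic safe action competes with a family of risky actions. Under the null hypothesis, all risky actions are slightly inferior. Under the alternative, a random block of $\Theta^\star$ makes some of them superior.

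The environment offers only risky actions whose component in that block is orthogonal to the block's posterior mean. The observations then have almost the same law under both hypotheses. A policy that stops exploring under the null therefore also stops under the alternative.

**Remark 1.** The safe action in this example is much shorter than the risky ones. This is allowed because Assumptions 1 and 2 and the diversity index ignore scale. We do not claim the trade-off when all actions have comparable lengths.

## 4. Optimism in $k$ Directions

The usual rate $d\sqrt T$ contains two factors of $\sqrt d$. One is the confidence radius, and the other comes from the elliptical potential. We reduce both to $\sqrt k$. The starting point is that a diverse optimal action always has substantial weight on the directions where the policy is most uncertain.

Call $S\succeq0$ *$k$-spread* if
$$
\|S\|\le\operatorname{tr}(Q^2S)+3T^{-2}\qquad\text{whenever }0\preceq Q\preceq I\text{ and }\operatorname{tr}Q\ge k. \tag{4}
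$$

**Lemma 2.** *The matrix $S_t$ is $k$-spread if $k\ge\min\{d,2D(S_t)\}$. Under Assumptions 1 and 2, it is also $k$-spread if $k\ge D_\star$.*

**The estimator.** Fix a real $k\in[1,d]$, and start from $\mu_1=0$ and $W_1=8I$. Define
$$
\delta_t:=\frac{d-k}{\operatorname{tr}W_t},\qquad Q_t:=I-\delta_tW_t,\qquad\Gamma_t:=W_t^{-1}Q_t,\qquad M_t:=W_t^{-1}Q_t^2 .
$$
These matrices commute, and $\operatorname{tr}Q_t=k$. One can view $Q_t$ as a soft projection on the $k$ least explored directions. With $U_t:=I+\Gamma_tA_tA_t^\top$, the update is
$$
\mu_{t+1}:=\mu_t+\frac{Y_t-\langle A_t,\mu_t\rangle}{1+A_t^\top\Gamma_tA_t}\,\Gamma_tA_t,\qquad W_{t+1}:=U_t^\top W_tU_t. \tag{5}
$$

**Proposition 2.** *For every policy and environment, (5) is well defined and $W_t\succeq4I$. Moreover,*
$$
\sum_{t=1}^T\|A_t\|_{M_t}^2\le k(L-1)\quad\text{surely},\qquad
\mathbb E\|\Theta^\star-\mu_t\|_{W_t}^2\le8+k(L-1)\quad(t\le T).
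$$

**The policy.** The estimate $\mu_t$ need not predict the rewards of the played actions well. We therefore use it as a penalty in a ridge regression. This also lets us combine several values of $k$.

> **Algorithm 1.** The inputs are $R>0$ and a set $\mathcal K\subset[1,d]$ of finite size $K$. Run one copy $(\mu_t^k,W_t^k,M_t^k)$ of (5) for each $k\in\mathcal K$. In round $t$:
>
> 1. Set $p_t(\theta):=\frac d{KT}\sum_{k\in\mathcal K}\frac1k\|\theta-\mu_t^k\|_{W_t^k}^2$.
> 2. Let $\widehat\Theta_t$ minimize $\|\theta\|^2+\sum_{s<t}(Y_s-\langle A_s,\theta\rangle)^2+\sum_{s\le t}p_s(\theta)$.
> 3. Set $B_t(A):=R\sqrt T\sum_{k\in\mathcal K}\frac1k\|A\|_{M_t^k}^2$.
> 4. Play $A_t\in\arg\max_{A\in\mathcal A_t}\{\langle A,\widehat\Theta_t\rangle+B_t(A)\}$, observe $Y_t$, and update every copy.

Each round uses polynomial-time linear algebra and, as in other optimistic methods, one maximization of an explicit score over $\mathcal A_t$.

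**Theorem 4.** *Suppose that, for some $k\in\mathcal K$, every $S_t$ is almost surely $k$-spread. Then Algorithm 1 satisfies*
$$
\operatorname{Regret}(T)\le KL\sqrt T\Big(R+\frac{34k^2}R+11\sqrt d\Big).
$$

**Corollary 1.** *Let $T\ge d^4$.*

*(a) For the parameters of Theorem 2, the minimax regret under Assumptions 1 and 2 is $\Omega(D_\star\sqrt T)$ and $O(D_\star L\sqrt T)$.*

*(b) For $2\sqrt d\le D\le d$, the minimax regret over $\mathcal E(D)$ is $\Omega(D\sqrt T)$ and $O(DL\sqrt T)$.*

*(c) If every $S_t$ has condition number at most $\kappa\in[2,d]$, the minimax regret is $\Omega(\sqrt{\kappa dT})$ and $O(L\sqrt{\kappa dT})$.*

*(d) For each $R\ge\sqrt d$, one policy has regret $O\big((R+D^2/R)L\sqrt T\log d\big)$ on $\mathcal E(D)$ for all $D$ simultaneously. Thus Theorem 3 is tight up to logarithms for $\sqrt d\le R\le D$.*

**Remark 2.** For $n$ independent actions drawn uniformly from a cube, Hamidi and Bayati (2020, §6) verify their assumptions with $\nu=O(\sqrt{\log(nT)})$, constant $\omega$, and $\Psi^2$ of order $d/\log(nT)$. Then $D_\star=\widetilde O(\sqrt d)$. Algorithm 1 keeps regret $\widetilde O(\sqrt{dT})$ in that example, even if an adversary who knows $\Theta^\star$ adds arbitrary inferior actions.

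## 5. Conclusion and Discussion

Diversity of the optimal action can lower the minimax regret from $d\sqrt T$ to $\sqrt{dT}$, whatever the other actions are. TS-AI does not realize this gain. A policy can realize it without knowing that diversity holds, but its worst-case regret is then at least of the order guaranteed for inflated LinTS.

We have not optimized the logarithmic factors or the condition $T\ge d^4$. Our results normalize $\|\Theta^\star\|\le1$, and they do not determine the dependence on a growing norm bound. It also remains open whether a sampling rule that only solves linear problems over $\mathcal A_t$ can attain these rates.

## Appendix A. Proofs of Section 3

We use two auxiliary facts. The first is proved in Appendix C.

**Lemma 3.** *Let $Z\sim\mathcal N(\mu,C)$ in $\mathbb R^m$, where $m\ge200$ and $\operatorname{tr}C^{-1}\le2m/\sigma^2$. Let $P$ be the orthogonal projection on a subspace of codimension at most two. Then $\mathbb P(\|PZ\|\ge\sigma\sqrt m/4)\ge0.9$.*

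The second is Corollary 2.4 of Rudelson and Vershynin (2013). If $\xi$ is a uniform sign vector, then for every nonzero matrix $G$ and every vector $y$,
$$
\mathbb P\big(\|G\xi+y\|<\tfrac12\|G\|_F\big)\le2\exp\big(-c\|G\|_F^2/\|G\|^2\big). \tag{6}
$$

**Proof of Lemma 1.** Flipping $\zeta_i$ changes every mean reward by at most $1/\sqrt T$. It leaves the law of the action sets unchanged. The two laws of the history therefore have KL divergence at most $\frac12$, and total variation distance at most $\frac12$ by Pinsker's inequality.

Draw $\zeta$ uniformly. In each round, the $i$th coordinate of $A_t-X_t$ has the wrong sign with probability at least $\frac14$. This mistake costs $b_i/(\sqrt T(\sqrt{s_i}+b_i))$. Summing over $i$ and $t$ bounds the average regret, and some $\zeta$ attains at least the average. ∎

**Proof of Theorem 1.** Work in an eigenbasis of $S$, with eigenvalues $s_i$. Write $s=\|S\|$, $D=D(S)$ and $w_i=(1+Ds_i/s)^{-1}$, so that $\sum_iw_i=D$. Choose $b_i^2=sw_i/D$. Then $\|u\|^2=s\le\frac14$, and
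$$
\frac{s_i}{b_i^2}=\frac{1-w_i}{w_i^2},\qquad s_i+b_i^2=\frac sD\cdot\frac{1-w_i+w_i^2}{w_i}\ge\frac{3s}{4Dw_i}.
$$
The first identity gives $b_i/(\sqrt{s_i}+b_i)\ge w_i/2$, so Lemma 1 gives regret at least $D\sqrt T/8$. The second, with $s\ge1/(4d)$, gives $\|\Theta^\star\|^2\le D^2/(3sT)\le4d^3/(3T)\le1$.

Next, $S_t=S+uu^\top$ satisfies $S_t/\|S_t\|\succeq S/(2s)$. The right side of (2) for $S_t$, evaluated at $\sqrt2D$, is thus at most $\sqrt2\sum_iw_i=\sqrt2D$. Hence $D(S_t)\le\sqrt2D$.

For the last claim, consider $\operatorname{diag}(1,x,\dots,x)$. As $x$ decreases from one to zero, its index moves continuously from below $\sqrt d$ to above $d-1$. Choose $x$ so that the index is the target value divided by $\sqrt2$, and rescale the matrix. ∎

**Proof of Theorem 2.** Let $H=\{1,\dots,h\}$ with $h\le d/2$. Let $\alpha\in[0,1]$ and $\beta=\min\{\nu/4,\sqrt d\}$. In Example 1, take
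$$
\sqrt{s_i}=\frac\alpha{2\sqrt d},\quad b_i=\frac\beta{2\sqrt{dh}}\quad(i\in H),\qquad
\sqrt{s_i}=\frac1{2\sqrt d},\quad b_i=0\quad(i\notin H).
$$
Then $8^{-1/2}\le\|A_t^\star\|\le1$ and $\|\Theta^\star\|^2\le h^2d/(\beta^2T)\le1$. Lemma 1 gives
$$
\operatorname{Regret}(T)\ge\frac{\sqrt T}4\cdot\frac{h\beta}{\alpha\sqrt h+\beta}. \tag{7}
$$

For a unit vector $v$, Hoeffding's inequality shows that, with probability at least $1-T^{-2}$,
$$
\langle A_t^\star,v\rangle\le\frac{2\sqrt{\log T}+\beta}{2\sqrt d}\le\frac\nu{4\sqrt d}.
$$
This implies Assumption 1.

For Assumption 2, write $X_t=\Lambda\xi$ with $\Lambda=\operatorname{diag}(\sqrt{s_i})$. Fix $\Sigma$ with $\operatorname{tr}\Sigma\ge(d/\Psi^2)\|\Sigma\|$. We use two choices of $(h,\alpha)$. In both, the failure probability in (6) is at most $T^{-2}$ when $c_0$ is small enough.

*First choice: $h=\lfloor d/(2\Psi^2)\rfloor$ and $\alpha=0$.* The matrix $G=\Sigma^{1/2}\Lambda$ satisfies
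$$
\|G\|_F^2\ge\frac{\operatorname{tr}\Sigma-h\|\Sigma\|}{4d}\ge\frac{\operatorname{tr}\Sigma}{8d},\qquad\frac{\|G\|_F^2}{\|G\|^2}\ge\frac d{2\Psi^2}.
$$
By (6), $\|A_t^\star\|_\Sigma\ge\frac16\sqrt{\operatorname{tr}\Sigma/d}$ with the required probability. The bound (7) is at least $d\sqrt T/(16\Psi^2)$.

*Second choice: $h=\lfloor d/2\rfloor$ and $\alpha=4\omega$.* Since $\Lambda^2\succeq(4\omega^2/d)I$, the ordered eigenvalues satisfy $\lambda_i(\Lambda\Sigma\Lambda)\ge(4\omega^2/d)\lambda_i(\Sigma)$. Lower the eigenvalues of $\Lambda\Sigma\Lambda$ to these values, and call the result $\Sigma'$. Then
$$
\|A_t^\star\|_\Sigma\ge\|\xi+\Lambda^{-1}u\|_{\Sigma'},\qquad\frac{\operatorname{tr}\Sigma'}{\|\Sigma'\|}\ge\frac d{\Psi^2}.
$$
By (6), $\|A_t^\star\|_\Sigma\ge\frac12\sqrt{\operatorname{tr}\Sigma'}=\omega\sqrt{\operatorname{tr}\Sigma/d}$ with the required probability. The bound (7) is at least $c\min\{d,\sqrt d\,\nu/\omega\}\sqrt T$.

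Both environments satisfy the assumptions, and the larger of the two bounds is $\Omega(D_\star\sqrt T)$. ∎

The argument for the first choice, with $q$ zero coordinates and $u=0$, also verifies the assumptions in Example 2.

**Proof of Proposition 1.** Let $\Pi$ project on the first $d-q$ coordinates, and let $n=\lceil T/2\rceil$. For either algorithm, the offset $A_t-X_t$ depends only on the posterior sample. It is therefore independent of $X_t$ given $\mathcal G_t$, and
$$
\mathbb E[A_tA_t^\top\mid\mathcal G_t]\succeq\Pi/(4d).
$$
The martingale $\sum_{t\le n}(A_tA_t^\top-\mathbb E[A_tA_t^\top\mid\mathcal G_t])$ has expected squared Frobenius norm at most $n$. With probability at least $0.99$, its norm is at most $10\sqrt n\le n/(8d)$. Hence the event
$$
\mathcal B:=\Big\{\sum_{t\le n}A_tA_t^\top\succeq\frac T{16d}\Pi\Big\}
$$
has probability at least $0.99$. We also have $\operatorname{tr}\Sigma_t^{-1}\le2T$ surely.

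Fix $t>n$ and suppose that $\mathcal B$ holds.

- If $q=0$, then $\|\Sigma_t\|\le16d/T$ and $\operatorname{tr}\Sigma_t\ge d^2/(2T)$. Thus $\psi(\Sigma_t)\le6$.
- If $q=1$, then $\|\Sigma_t\|=1$ and $\operatorname{tr}\Sigma_t\le2$. Thus $\psi(\Sigma_t)\ge\sqrt{d/2}$, and TS-AI uses $\rho_t$.

In both cases the inflation is at least $\iota_0$.

Lemma 4 in Appendix B, with zero penalties, gives $\mathbb E\|\widehat\Theta_t-\Theta^\star\|_{\Sigma_t^{-1}}^2\le dL$. By Markov's inequality,
$$
\mathbb P(\mathcal B,\ \widehat\Theta_{t,1}>1)\le64d^2L/T\le0.03 .
$$

Condition on a history for which $\mathcal B$ holds and $\widehat\Theta_{t,1}\le1$. The sample $\widetilde\Theta_t$ has first coordinate at most one with probability at least $\frac12$. Let $P$ project on $\operatorname{span}(e_2,\dots,e_{d-q})$. Lemma 3, with $\sigma=\iota_0\sqrt{d/T}$, gives $\|P\widetilde\Theta_t\|\ge10\Delta$ with probability at least $0.9$.

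When both events occur, $\frac14\|P\widetilde\Theta_t\|-2\Delta\widetilde\Theta_{t,1}>0$, so an inferior action is played. The expected regret from these rounds is at least
$$
0.96\cdot0.4\cdot\lfloor T/2\rfloor\,\Delta\ge\iota_0d\sqrt T/250 .\qquad∎
$$

**Proof of Theorem 3.** Let $m=\lfloor D/2\rfloor$. If $R>m/120$, then $D^2/R\le360D$, and Theorem 1 suffices. So assume $R\le m/120$. Since $d\ge36$, this forces $m\ge720$. Define
$$
b=\frac1{4\sqrt d},\qquad\Delta=\frac{m^2}{640R\sqrt T},\qquad\sigma=\frac{8\Delta}{b\sqrt m},\qquad\eta=\frac R{m^2},\qquad n=\frac m{b^2\sigma^2}.
$$
The assumptions on $R$ and $T$ give
$$
\Delta\le\frac b{640},\qquad\sigma\sqrt m\le\frac1{80},\qquad n=\frac{6400R^2T}{m^2}\le\frac T2,\qquad\frac{R\sqrt T}\Delta=\frac n{10}. \tag{8}
$$

*The environments.* Let $\Theta^\star=(\vartheta,0,\dots,0,\frac12)$, with $\vartheta\in\mathbb R^m$. We identify $\mathbb R^m$ with the first $m$ coordinates. Let $X_t$ be i.i.d. uniform on $\{\pm b\}^d$, and let $X_t'$ be its projection on coordinates $m+1,\dots,d-1$. Offer
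$$
\mathcal A_t=\eta X_t+\Big(\{0\}\cup\big\{X_t'+u-2\Delta e_d:\ u\in\mathbb R^m,\ \|u\|\le b,\ u\perp\bar\vartheta_t\big\}\Big).
$$
All these actions lie in the unit ball. Call $\eta X_t$ *safe* and the others *risky*. Let $u_t$ be the chosen $u$, with $u_t=0$ in safe rounds. The vector $\bar\vartheta_t$ is computed from the history by
$$
y_s=Y_s-\frac\eta2X_{s,d}+\Delta\,\mathbb I\{\text{round }s\text{ is risky}\},\qquad
C_t^{-1}=\frac I{\sigma^2}+\sum_{s<t}u_su_s^\top,\qquad
\bar\vartheta_t=C_t\sum_{s<t}u_sy_s .
$$
This rule does not depend on $\vartheta$.

Let $P_t$ be the projection of $\mathbb R^m$ on $\bar\vartheta_t^\perp$. The best risky action has advantage $b\|P_t\vartheta\|-\Delta$ over the safe action. For fixed $\vartheta$, this advantage is $\mathcal G_t$-measurable.

If the safe action is optimal, $S_t$ is a multiple of $I$. Otherwise $A_t^\star=\eta X_t+X_t'+w_t$, where $w_t$ is $\mathcal G_t$-measurable and $\|w_t\|^2\le2b^2$. In that case, all but $m+1$ eigenvalues of $S_t$ are at least $\|S_t\|/3$. By (3), $D(S_t)\le m+1+\sqrt{3d}\le D$. So every $\vartheta$ with $\|\vartheta\|\le\frac12$ gives an environment in $\mathcal E(D)$.

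*The null.* Let $\mathbb P_0$ be the law when $\vartheta=0$. The safe action is then always optimal, and each risky round costs $\Delta$. Let $N_t$ count the risky rounds up to $t$. The hypothesis and (8) give $\mathbb E_0N_T\le n/10$. Thus $\mathbb P_0(N_T\le n)\ge0.9$.

*Two changes of measure.* Let $\mathbb P$ be the joint law of $\vartheta\sim\mathcal N(0,\sigma^2I)$ and the history. Under $\mathbb P$,
$$
y_t=\langle u_t,\vartheta\rangle+\eta\langle X_t,\vartheta\rangle+\varepsilon_t .
$$
Let $\widetilde{\mathbb P}$ be the law obtained by deleting the middle term from the rewards. The chain rule gives
$$
\operatorname{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)=\tfrac12T\eta^2b^2m\sigma^2=32/640^2 .
$$
These joint laws are therefore within $0.01$ in total variation.

Under $\widetilde{\mathbb P}$, the posterior of $\vartheta$ given $\mathcal G_t$, $\mathcal A_t$ and $A_t$ is $\mathcal N(\bar\vartheta_t,C_t)$. Because $u_t\perp\bar\vartheta_t$, the predictive law of $y_t$ is $\mathcal N(0,1+v_t)$, where $v_t=\|u_t\|_{C_t}^2\le\sigma^2b^2$. Under $\mathbb P_0$, it is $\mathcal N(0,1)$.

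The divergence of the latter from the former is at most $v_t^2/2$, and it vanishes in safe rounds. For the laws of the history, this gives
$$
\operatorname{KL}(\mathbb P_0\,\|\,\widetilde{\mathbb P})\le\frac n{10}\cdot\frac{\sigma^4b^4}2=\frac{m\sigma^2b^2}{20}\le10^{-5}.
$$
Hence $\widetilde{\mathbb P}(N_T\le n)\ge0.89$.

*Regret under the alternative.* If $N_{t-1}\le n$, then $\operatorname{tr}C_t^{-1}\le2m/\sigma^2$. By Lemma 3, the event $b\|P_t\vartheta\|\ge2\Delta$ then has posterior probability at least $0.9$ under $\widetilde{\mathbb P}$.

Let $Z$ be the fraction of rounds in which $N_{t-1}\le n$, the safe action is played, and $b\|P_t\vartheta\|\ge2\Delta$. When $N_T\le n$, at least half of all rounds meet the first two conditions. Therefore
$$
\widetilde{\mathbb E}Z\ge0.9\cdot\tfrac12\cdot0.89\ge0.4 .
$$
By (8) and Markov's inequality, $\mathbb P(\|\vartheta\|>\frac12)\le0.01$. It follows that $\mathbb E[Z\,\mathbb I\{\|\vartheta\|\le\frac12\}]\ge0.38$.

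Each round counted by $Z$ costs at least $\Delta$. So some fixed $\vartheta$ with $\|\vartheta\|\le\frac12$ has regret at least $0.38\,\Delta T\ge m^2\sqrt T/(2000R)$. ∎

## Appendix B. Proofs of Section 4

**Proof of Lemma 2.** Fix $Q$ as in (4), and write $S=S_t$. If $S=0$, the claim is trivial. If $k=d$, then $Q=I$, and it is again trivial.

Suppose that $\tau:=\operatorname{tr}Q\ge2D$, where $D=D(S)$. Let $G=I+DS/\|S\|$. The Cauchy–Schwarz inequality and (2) give
$$
\tau^2\le\operatorname{tr}(Q^2G)\operatorname{tr}(G^{-1})\le\Big(\tau+\frac{D\operatorname{tr}(Q^2S)}{\|S\|}\Big)D .
$$
Thus $\operatorname{tr}(Q^2S)/\|S\|\ge\tau(\tau-D)/D^2\ge2$.

Now suppose that Assumptions 1 and 2 hold and that $\operatorname{tr}Q\ge d/\Psi^2+\sqrt d\,\nu/\omega$. Let $q_1\ge\dots\ge q_d$ be the eigenvalues of $Q$, and let $j=\lceil d/\Psi^2\rceil$. Let $\Sigma\preceq Q^2$ have the eigenvectors of $Q$ and the eigenvalues $\min\{q_i,q_j\}^2$. Then
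$$
\operatorname{tr}\Sigma\ge\frac1d\Big(\sum_{i\ge j}q_i\Big)^2\ge\frac{\nu^2}{\omega^2},\qquad\operatorname{tr}\Sigma\ge j\|\Sigma\| .
$$
In particular, $\psi(\Sigma)\le\Psi$.

Let $v$ be a top unit eigenvector of $S$. Apply Assumption 1 to $\pm v$ and Assumption 2 to $\Sigma$. With conditional probability at least $1-3T^{-2}$,
$$
\langle A_t^\star,v\rangle^2\le\frac{\nu^2}d\|A_t^\star\|^2\le\|A_t^\star\|_\Sigma^2\le\|QA_t^\star\|^2 .
$$
The left side never exceeds one. Taking conditional expectations proves (4). ∎

**Proof of Proposition 2.** We use the potential
$$
F(W):=\log\det W-(d-k)\log(\operatorname{tr}W/d).
$$
The AM–GM inequality and a direct computation give
$$
F(W)\le k\log(\operatorname{tr}W/d),\qquad F(W_1)=k\log8. \tag{9}
$$

We prove by induction that $W_t\succeq4I$ and $F(W_t)\ge F(W_1)$. By (9), the second property implies $\operatorname{tr}W_t\ge8d$, and hence $\delta_t\le\frac18$.

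Drop the index $t$. Write $a=A_t$, $W'=W_{t+1}$, $x=a^\top\Gamma a$ and $g=a^\top Ma$. Since $\Gamma=W^{-1}-\delta I$ and $M=\Gamma-\delta Q$,
$$
-\tfrac18\le x\le\tfrac14,\qquad g=x-\delta a^\top Qa,\qquad x^2\le\|a\|_{W^{-1}}^2\|Qa\|_{W^{-1}}^2\le g/4. \tag{10}
$$
In particular, the denominator in (5) is positive.

Let $J=I-\delta aa^\top$. Expanding (5) with $W\Gamma=Q$ and $\Gamma W\Gamma=M$ gives two expressions for $W'$:
$$
W'=W+Qaa^\top+aa^\top Q+g\,aa^\top=JWJ+(2-\delta\|a\|^2+x)\,aa^\top. \tag{11}
$$

Since $JWJ\succeq4J^2$, the second expression gives
$$
W'\succeq4I+\big[(1-4\delta)(2-\delta\|a\|^2)+x\big]aa^\top\succeq4I .
$$

The first expression gives $\operatorname{tr}W'-\operatorname{tr}W=2a^\top Qa+g\|a\|^2$. Also, $\det U=1+x$. By concavity of the logarithm,
$$
(d-k)\log\frac{\operatorname{tr}W'}{\operatorname{tr}W}\le\delta(\operatorname{tr}W'-\operatorname{tr}W).
$$
Combining this with $\log(1+x)\ge x-x^2$ and (10), we obtain
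$$
F(W')-F(W)\ge2x-2x^2-2\delta a^\top Qa-\delta g\ge2g-\frac g2-\frac g8\ge g. \tag{12}
$$
This completes the induction.

By (10), the increment of the trace equals $(2-\delta\|a\|^2)a^\top Qa+x\|a\|^2$, which is at most three. Summing (12) and applying (9) gives
$$
\sum_{t=1}^T\|A_t\|_{M_t}^2\le k\log\Big(1+\frac{3T}{8d}\Big)\le k(L-1).
$$

It remains to bound the error. Since $U\Gamma a=(1+x)\Gamma a$, the update (5) yields the exact identity
$$
U_t(\Theta^\star-\mu_{t+1})=\Theta^\star-\mu_t-\varepsilon_t\Gamma_tA_t .
$$
Take squared $W_t$-norms and then expectations. The cross term vanishes, so
$$
\mathbb E\|\Theta^\star-\mu_{t+1}\|_{W_{t+1}}^2\le\mathbb E\|\Theta^\star-\mu_t\|_{W_t}^2+\mathbb E\|A_t\|_{M_t}^2 .
$$
The initial value is at most eight, and summing over $t$ finishes the proof. ∎

The next lemma extends a standard bound for online ridge regression. It is proved in Appendix C.

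**Lemma 4.** *Consider any policy. Let $p_t$ be nonnegative, convex, $\mathcal G_t$-measurable quadratic functions. Define $\widehat\Theta_t$ by Step 2 of Algorithm 1, let $2V_t$ be the Hessian of that objective, and let $E_t=\Theta^\star-\widehat\Theta_t$. For $n\le T+1$,*
$$
\mathbb E\Big[\|E_n\|_{V_n}^2+\sum_{t\le n}p_t(\widehat\Theta_t)+\frac12\sum_{t<n}\langle A_t,E_t\rangle^2\Big]\le dL+\mathbb E\sum_{t\le n}p_t(\Theta^\star).
$$

**Proof of Theorem 4.** Proposition 2 gives $\mathbb E\sum_{t\le T}p_t(\Theta^\star)\le8dL$. Apply Lemma 4 with $n=T+1$ and $p_{T+1}=0$ to get
$$
\mathbb E\sum_tp_t(\widehat\Theta_t)\le9dL,\qquad\mathbb E\sum_t\langle A_t,E_t\rangle^2\le18dL. \tag{13}
$$
The triangle inequality through $\mu_t^k$ then gives
$$
\mathbb E\sum_t\|E_t\|_{W_t^k}^2\le\frac{2KTk}d\,\mathbb E\sum_t\big[p_t(\Theta^\star)+p_t(\widehat\Theta_t)\big]\le34KTkL. \tag{14}
$$

By the choice of $A_t$,
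$$
\langle A_t^\star-A_t,\Theta^\star\rangle\le\big[\langle A_t^\star,E_t\rangle-B_t(A_t^\star)\big]+B_t(A_t)-\langle A_t,E_t\rangle .
$$
By Proposition 2, the terms $B_t(A_t)$ sum to at most $KLR\sqrt T$. By (13), the last terms contribute at most $\sqrt{18dLT}$ in expectation. It remains to bound the bracket.

Drop the indices $t$ and $k$. Let $Q_+$ be the positive part of $Q$. It satisfies $0\preceq Q_+\preceq I$ and $\operatorname{tr}Q_+\ge k$. Comparing eigenvalues in an eigenbasis of $W$ shows that
$$
Q_+W^{-1}Q_+\preceq M,\qquad\delta Q_+^2\preceq M,\qquad(I-Q_+)^2\preceq\delta W .
$$
Let $s=\operatorname{tr}(MS)$. The middle inequality, (4) and $\delta\le\frac18$ give $\delta\|S\|\le s+T^{-2}$.

The vector $E$ and these matrices are $\mathcal G_t$-measurable. Split $E=Q_+E+(I-Q_+)E$, and apply the Cauchy–Schwarz inequality to each part:
$$
\mathbb E[\langle A^\star,E\rangle\mid\mathcal G_t]\le\|E\|_W\big(\sqrt s+\sqrt{\delta\|S\|}\big)\le\|E\|_W\big(2\sqrt s+T^{-1}\big).
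$$
On the other hand, $\mathbb E[B_t(A^\star)\mid\mathcal G_t]\ge R\sqrt T\,s/k$. Maximizing the difference over $s\ge0$ gives
$$
\mathbb E[\langle A^\star,E\rangle-B_t(A^\star)\mid\mathcal G_t]\le\frac{k\|E\|_W^2}{R\sqrt T}+\frac{\|E\|_W}T .
$$
By (14), the expected sum of the brackets is at most $34KLk^2\sqrt T/R+\sqrt{34KkL}$. Finally, $\sqrt{18dLT}+\sqrt{34KkL}\le11KL\sqrt{dT}$. ∎

**Proof of Corollary 1.** For the upper bounds in (a) and (b), use $\mathcal K=\{k\}$ and $R=k$, with $k=D_\star$ and $k=\min\{d,2D\}$ respectively. In both cases $k\ge\sqrt d$, so Lemma 2 and Theorem 4 give the claims. The lower bounds are Theorems 2 and 1.

The upper bound in (c) follows in the same way from (3). For the lower bound, apply Lemma 1 with $s_i=1/(4d)$ and $b_i^2=(\kappa-1)/(4d^2)$. Then $S_t$ has condition number $\kappa$, we have $\|\Theta^\star\|^2\le d^2/T$, and the regret is at least $\frac18\sqrt{(\kappa-1)dT}$.

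For (d), take $\mathcal K=\{d,d/2,d/4,\dots\}\cap[1,d]$. Whenever $\mathcal E(D)$ is nonempty, this set contains a $k$ with $\min\{d,2D\}\le k\le4D$. ∎

## Appendix C. Auxiliary Proofs

**Proof of Lemma 3.** Fewer than $m/2$ eigenvalues of $C^{-1}$ exceed $4/\sigma^2$. Intersect the span of the remaining eigenvectors with the range of $P$ and with $\mu^\perp$. The intersection contains a subspace of dimension $j=\lceil m/2\rceil-3$.

The projection of $Z$ on that subspace is centered and has covariance at least $(\sigma^2/4)I$. So $\|PZ\|^2$ stochastically dominates $\sigma^2\chi_j^2/4$. Chebyshev's inequality gives
$$
\mathbb P(\chi_j^2<m/4)\le\frac m{(m/4-3)^2}\le0.1 .\qquad∎
$$

**Proof of Lemma 4.** Let $v_t=\|A_t\|_{V_t^{-1}}^2\le1$. Adding the $t$th squared residual to the objective raises its minimum by exactly $(\langle A_t,E_t\rangle+\varepsilon_t)^2/(1+v_t)$. Adding the penalty $p_t$ raises it by at least $p_t(\widehat\Theta_t)$.

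At $\Theta^\star$, the $n$th objective exceeds its minimum by $\|E_n\|_{V_n}^2$. Therefore
$$
\|E_n\|_{V_n}^2+\sum_{t\le n}p_t(\widehat\Theta_t)+\sum_{t<n}\frac{(\langle A_t,E_t\rangle+\varepsilon_t)^2}{1+v_t}\le1+\sum_{t<n}\varepsilon_t^2+\sum_{t\le n}p_t(\Theta^\star).
$$
Take expectations. The cross terms vanish, and the remaining noise terms contribute at most
$$
\mathbb E\sum_{t<n}\frac{v_t}{1+v_t}\le\mathbb E\sum_{t<n}\log(1+v_t).
$$
Since $V_t\succeq I+\sum_{s<t}A_sA_s^\top$, the last sum is at most $\log\det(I+\sum_{t\le T}A_tA_t^\top)\le d(L-1)$. The claim follows because $1+d(L-1)\le dL$. ∎
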